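# Smooth merit functions with regular Newton systems: the limits are symmetric cones and simple polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible semismooth Newton method of Sun, Womersley and Qi rests on a reformulation of box constrained variational inequalities with two properties: its squared norm is continuously differentiable, and it is BD-regular at every strongly regular solution. We determine how far this combination extends beyond boxes. We consider mixed problems, in which free variables are allowed and the constrained block is reformulated by one locally Lipschitz function that is independent of the problem data.

For a proper convex cone, a function with both properties exists if and only if the cone is symmetric. For a full-dimensional polyhedron with a vertex, it exists if and only if the polyhedron is simple. In the negative cases, every function with the first property violates the second on an affine, not necessarily monotone, problem. In the positive cases we construct a strongly semismooth function with both properties.

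**Key words.** mixed complementarity problems – semismooth equations – strong regularity – symmetric cones – simple polyhedra

## 1. Introduction

Let $X\subseteq\mathbb R^n$ be closed and convex, and let
$$G_X:=\{(x,y)\mid x\in X,\ \langle y,x'-x\rangle\ge0\ \ \forall x'\in X\}.$$
This paper deals with the mixed problem of finding $u=(x,w)\in\mathbb R^n\times\mathbb R^m$ such that
$$(x,F_1(u))\in G_X,\qquad F_2(u)=0, \tag{1.1}$$
where $F=(F_1,F_2):\mathbb R^{n+m}\to\mathbb R^n\times\mathbb R^m$ is continuously differentiable. This is the variational inequality over $X\times\mathbb R^m$. When $X$ is a box, it is the mixed complementarity problem.

A *reformulation function* for $X$ is a locally Lipschitz map $\Phi:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ whose zero set is $G_X$. It turns (1.1) into
$$H(u):=\big(\Phi(x,F_1(u)),\,F_2(u)\big)=0. \tag{1.2}$$
We are interested in the following two conditions, whose terms are defined in Section 2:

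(C1) the function $\psi:=\frac12\|\Phi\|^2$ is continuously differentiable;

(C2) for every $m\ge0$ and every $F$, the function $H$ is BD-regular at each strongly regular solution of (1.1).

These conditions come from the work of Sun, Womersley and Qi [21]. Condition (C1) says that their hypothesis (H2) holds for every $F$, and it underlies their global convergence theorem. Condition (C2) is statement (b) of their Section 5, which connects their local convergence theorem to the original problem. For boxes they obtain both from the reformulation in [20]. For the orthant, see also [6]. The analysis in Sections 3 and 4 of [21] uses only that the feasible set is closed and convex. It is therefore the reformulation that confines their results to boxes.

Several parts of this theory have been carried over to other sets. The Fischer–Burmeister functions of the semidefinite and second-order cones satisfy (C1) [22, 4] and are strongly semismooth [18]. Their generalized Jacobians are nonsingular at strongly regular Karush–Kuhn–Tucker points associated with local minimizers [1, 13]. For general complementarity problems over these cones, strong regularity has been studied through the metric projection [14]. See also [11] for a characterization over a larger class of sets. The natural residual $x-\Pi_X(x-y)$ satisfies (C2) for every $X$, but it fails (C1) even for $X=\mathbb R_+$.

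For which sets can both conditions be met by one function? We answer this question for cones and polyhedra. A convex cone is *proper* if it is closed and pointed and has nonempty interior. A proper cone is *homogeneous* if its linear automorphisms act transitively on its interior. It is *symmetric* if it is also self-dual for some inner product. An $n$-dimensional polyhedron with a vertex is *simple* if each vertex lies on exactly $n$ facets.

**Theorem 1.1**

*(i) A proper cone has a reformulation function satisfying (C1) and (C2) if and only if it is symmetric.*

*(ii) An $n$-dimensional polyhedron in $\mathbb R^n$ with a vertex has such a function if and only if it is simple.*

*When such a function exists, it can be chosen globally Lipschitz and strongly semismooth. Otherwise, every reformulation function satisfying (C1) violates (C2) for some affine $F$ with $m=n$.*

**Example 1.1** Both conditions can be met on simplices, on products of simplices, and on products of second-order and semidefinite cones. They cannot both be met on a square pyramid, on the $\ell_1$-ball of dimension at least three, on the exponential cone, or on a $p$-order cone of dimension at least three with $p\ne2$.

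The negative part assumes no formula, homogeneity or semismoothness for $\Phi$. It does use the block form (1.2) with free variables, and it allows nonmonotone problems. The positive part needs neither monotonicity nor strict complementarity. To our knowledge, neither characterization was known.

The closest analogue we know concerns interior point methods: the self-scaled cones of Nesterov and Todd [12] are the symmetric cones [9]. We show that (C1) and (C2) force the existence of linear maps resembling their primal-dual scalings, although no barrier is given.

Section 2 collects the background and proves a criterion for symmetry. Section 3 proves the impossibility result. Section 4 gives the construction and its analysis, and Section 5 concludes.

## 2. Properties of semismooth maps and homogeneous cones

For a locally Lipschitz map $H$, let $\partial_BH(u)$ be the set of limits of Jacobians $H'(u^k)$ at points of differentiability $u^k\to u$. Its convex hull is Clarke's generalized Jacobian $\partial H(u)$. The map is *BD-regular* at $u$ if all elements of $\partial_BH(u)$ are nonsingular. We use semismoothness as in [21, Section 2]. A semismooth map is *strongly semismooth* at $u$ if
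$$H(u+d)-H(u)-Vd=O(\|d\|^2)\quad\text{for } V\in\partial H(u+d),\ d\to0.$$
This property is preserved by composition [5, Chapter 7].

A solution $u^*$ of (1.1) is *strongly regular* [16] if it has a neighborhood $U$ with the following property. For all small $q$, problem (1.1) with the map $F(u^*)+F'(u^*)(u-u^*)+q$ has exactly one solution in $U$, and this solution is Lipschitz in $q$.

**Lemma 2.1** [17, 2] *Let $\Theta(\xi,\eta)$ be locally Lipschitz, semialgebraic and strongly semismooth, with $\Theta(\bar\xi,\bar\eta)=0$. Suppose that the $\eta$-block of every element of $\partial\Theta(\bar\xi,\bar\eta)$ is square and nonsingular. Then the locally unique Lipschitz solution $\eta(\xi)$ of $\Theta=0$ is strongly semismooth at $\bar\xi$.*

Here the quadratic estimate is from [17]. Semismoothness of locally Lipschitz semialgebraic maps is from [2].

We also need three standard facts.

(L1) If $K$ is homogeneous, the identity component of its automorphism group $\operatorname{Aut}(K)$ is transitive on $\operatorname{int}K$ [7, Chapter I].

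(L2) Let $\mathfrak g$ be a real Lie algebra of $n\times n$ matrices with radical $\mathfrak r$. Then any product of $n$ elements of $\mathfrak n:=[\mathfrak g,\mathfrak r]$ is zero. If $\mathfrak n=0$, then $\mathfrak g$ is the direct sum of its center and a semisimple ideal [3, Chapter I, §§4–6].

(L3) Let $\mathfrak s=\mathfrak k\oplus\mathfrak p$ be a Cartan decomposition of a real semisimple Lie algebra. Every finite-dimensional real representation has an inner product for which $\mathfrak k$ acts by skew-adjoint maps and $\mathfrak p$ by self-adjoint maps (Weyl's unitary trick). A connected group with Lie algebra $\mathfrak s$ equals $\exp(\mathfrak p)\,O$, where $O$ is the connected subgroup with Lie algebra $\mathfrak k$ [10, Chapters VI and VII].

Write $K^*=\{y\mid\langle x,y\rangle\ge0\ \forall x\in K\}$. The second half of the next proof is the classical passage from a reductive automorphism group to self-duality (cf. [23]). We include it for completeness.

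**Lemma 2.2** *Let $K$ be a homogeneous proper cone. Suppose that a matrix $S$, not necessarily symmetric, satisfies $SK=K^*$ and $\langle Sv,v\rangle\ge0$ for all $v\in\mathbb R^n$. Then $K$ is symmetric.*

*Proof.* Taking duals in $SK=K^*$ gives $S^TK=K^*$. If $v\in K$ and $\langle Sv,v\rangle=0$, then $(S+S^T)v=0$, so $Sv\in K^*\cap(-K^*)=\{0\}$. Since $S$ is nonsingular,
$$\langle Sv,v\rangle>0\qquad\forall v\in K\setminus\{0\}. \tag{2.1}$$

Let $\Gamma$ be the identity component of $\operatorname{Aut}(K)$, let $\mathfrak g$ be its Lie algebra, and define $\mathfrak n$ as in (L2). The map $\gamma\mapsto S^{-1}\gamma^{-T}S$ is an automorphism of $\operatorname{Aut}(K)$. Hence $\sigma(Z):=-S^{-1}Z^TS$ is an automorphism of $\mathfrak g$, and $\sigma(\mathfrak n)=\mathfrak n$.

First, we show that $\mathfrak n=0$. Suppose that $v\in K$, $Z\in\mathfrak n$ and $Zv\ne0$. If $j\geq1$ is maximal with $Z^jv\neq0$, then
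$$Z^jv=\lim_{t\to\infty}j!\,t^{-j}\exp(tZ)v\in K.$$
If $\mathfrak n\ne0$, such a pair exists because $K$ spans $\mathbb R^n$. Replace $v$ by $Z^jv$, and repeat with a new $Z$ as long as $\mathfrak nv\ne0$. By (L2) the process stops. It ends at a vector $v=Zv'\in K\setminus\{0\}$ with $Z\in\mathfrak n$ and $\mathfrak nv=0$. Then
$$\langle Sv,v\rangle=\langle Z^TSv,v'\rangle=-\langle S\sigma(Z)v,v'\rangle=0,$$
contrary to (2.1). Thus $\mathfrak g=\mathfrak z\oplus\mathfrak s$, with $\mathfrak z$ the center and $\mathfrak s$ semisimple.

Next, let $Z\in\mathfrak z$ and $x_0\in\operatorname{int}K$. Choose $c>0$ with $cx_0\pm Zx_0\in K$. Since $Z$ commutes with $\Gamma$, (L1) gives $cx\pm Zx\in K$ for all $x\in K$. Hence every generator of an extreme ray is an eigenvector of $Z$. These generators span $\mathbb R^n$. Therefore $\mathbb R^n$ is the direct sum of the joint eigenspaces of $\mathfrak z$, each of which is invariant under $\mathfrak s$.

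Fix a Cartan decomposition of $\mathfrak s$, apply (L3) on each eigenspace, and declare different eigenspaces orthogonal. For the resulting inner product $(\cdot,\cdot)$, the group $\Gamma$ is closed under adjoints. Moreover, each $\gamma\in\Gamma$ has the form $\exp(Y)o$, with $Y$ self-adjoint and $o\in O$ orthogonal.

Averaging $x_0$ over the compact closure of $O$ gives a point $e\in\operatorname{int}K$ fixed by $O$. Then $(e,\gamma e)=(e,\exp(Y)e)>0$ for all $\gamma\in\Gamma$, and so $(\gamma_1e,\gamma_2e)>0$ for all $\gamma_1,\gamma_2\in\Gamma$. Thus $K$ is contained in its dual $K^\sharp$ for the new inner product.

Finally, $K^\sharp$ is linearly isomorphic to $K^*$, hence to $K$, and so it is homogeneous. The identity component of its automorphism group is the group of adjoints of $\Gamma$, which is $\Gamma$. By (L1), $\operatorname{int}K^\sharp=\Gamma e=\operatorname{int}K$. □

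## 3. Properties of regular reformulations

Throughout this section $K$ is a proper cone, so that
$$G_K=\{(x,y)\in K\times K^*\mid\langle x,y\rangle=0\}.$$
Let $D$ be the closure of $G_K-G_K$. It is a cone with $D=-D$, and it contains $\mathbb R^n\times\{0\}$. Every $(a,b)\in D$ satisfies
$$\langle a,b\rangle\le0, \tag{3.1}$$
$$a\in\operatorname{int}K\ \Longrightarrow\ b\in-K^*. \tag{3.2}$$
Indeed, for $(a,b)=(x,y)-(x',y')$ we have $\langle a,b\rangle=-\langle x,y'\rangle-\langle x',y\rangle$. If $a\in\operatorname{int}K$, then $x\in\operatorname{int}K$, so $y=0$ and $b=-y'$. Both statements pass to the closure.

Call a matrix $M$ *$K$-regular* if $(a,Ma)\notin D$ for all $a\ne0$. Positive definite matrices are $K$-regular by (3.1). A $K$-regular matrix is nonsingular, and its inverse is $K^*$-regular, as one sees by exchanging $x$ and $y$.

**Lemma 3.1** *If $M$ is $K$-regular, then for each $q$ there is exactly one $x$ with $(x,Mx+q)\in G_K$, and $x$ is a Lipschitz function of $q$.*

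*Proof.* By compactness there is $L$ with $\|(a,b)\|\le L\|b-Ma\|$ on $D$. The map $z\mapsto(\Pi_K(z),\Pi_K(z)-z)$ is a bijection of $\mathbb R^n$ onto $G_K$. Hence $N(z):=\Pi_K(z)-z-M\Pi_K(z)$ satisfies
$$\|z-z'\|\le\sqrt2L\|N(z)-N(z')\|.$$
Thus $N$ is injective and has closed range. Its range is open by invariance of domain, so $N$ is a bijection with Lipschitz inverse. The solution is $x=\Pi_K(N^{-1}(q))$. □

The next lemma provides the test problems.

**Lemma 3.2** *Suppose that $\langle g,h\rangle<0$, or that $h\in\operatorname{int}K$ and $g\notin K^*$. Then there is a $K$-regular matrix $M$ with $M^Th=-g$.*

*Proof.* If $\langle g,h\rangle<0$, take the positive definite matrix
$$M=I-\frac{hh^T}{\|h\|^2}-\frac{gg^T}{\langle g,h\rangle}.$$

Now suppose that $\langle g,h\rangle\ge0$, $h\in\operatorname{int}K$ and $g\notin K^*$. Choose $v\in K$ with $\langle g,v\rangle<0$. Then $h$ and $v$ span a plane $\Sigma$. The cone $K\cap\Sigma$ has two generators $p,q$, which we scale and label so that
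$$h=p+q,\qquad \alpha:=-\langle g,p\rangle>0,\qquad\beta:=\langle g,q\rangle\ge\alpha.$$
Let $q'\in\Sigma$ satisfy $\langle q',p\rangle=0$ and $\langle q',q\rangle=1$. Define a linear map $N_0$ by $N_0h=-g$, $N_0q=q'$ and $N_0=0$ on $\Sigma^\perp$. For $a=sp+tq$,
$$\langle a,N_0a\rangle=\alpha s^2-(\beta+1)st+t^2. \tag{3.3}$$
The matrices $M_k:=N_0^T+k\Pi_{\Sigma^\perp}$, $k=1,2,\dots$, all satisfy $M_k^Th=-g$.

Suppose that none of them is $K$-regular. Then there are unit vectors $a^k$ with $(a^k,M_ka^k)\in D$. By (3.1),
$$\langle a^k,N_0a^k\rangle+k\|\Pi_{\Sigma^\perp}a^k\|^2\le0.$$
A subsequence therefore converges to a unit vector $a=sp+tq\in\Sigma$ with $\langle a,N_0a\rangle\le0$. By (3.3), $st>0$. Since $D=-D$, we may assume that $s,t>0$.

Then $a\in\min\{s,t\}h+K\subseteq\operatorname{int}K$. So (3.2) gives $\langle q,M_ka^k\rangle\le0$ for large $k$ in the subsequence. But
$$\langle q,M_ka^k\rangle=\langle q',a^k\rangle\to t>0,$$
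which is a contradiction. □

**Proposition 3.1** *Let $A,B\in\mathbb R^{n\times n}$ be such that $A+BM$ is nonsingular for every $K$-regular $M$. Suppose that the row space*
$$\mathcal R:=\{(A^T\lambda,B^T\lambda)\mid\lambda\in\mathbb R^n\}$$
*contains a point $(g_0,h_0)\in\operatorname{int}K^*\times\operatorname{int}K$. Then there is a matrix $S$ with*
$$SK=K^*,\qquad Sh_0=g_0,\qquad\langle Sv,v\rangle\ge0\quad\forall v\in\mathbb R^n. \tag{3.4}$$

*Proof.* Taking $M=I$ shows that $\dim\mathcal R=n$. For every nonzero $(g,h)\in\mathcal R$ and every $K$-regular $M$ we have $g+M^Th\ne0$. Consequently, every $(g,h)\in\mathcal R$ satisfies
$$\langle g,h\rangle\ge0,\qquad h\in\operatorname{int}K\Rightarrow g\in K^*,\qquad g\in\operatorname{int}K^*\Rightarrow h\in K. \tag{3.5}$$
The first two statements follow directly from Lemma 3.2. If the third failed, Lemma 3.2 applied to $K^*$ would give a $K^*$-regular $\tilde M$ with $\tilde M^Tg=-h$. Then $M=\tilde M^{-1}$ would be $K$-regular with $M^Th=-g$.

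If $(g,0)\in\mathcal R$, then (3.5) gives $g_0+tg\in K^*$ for all real $t$. Since $K^*$ is pointed, $g=0$. In the same way, $(0,h)\in\mathcal R$ implies $h=0$. Hence $\mathcal R=\{(Sh,h)\mid h\in\mathbb R^n\}$ for a nonsingular $S$. By (3.5) and continuity, $SK\subseteq K^*$ and $S^{-1}K^*\subseteq K$. This proves (3.4). □

So far smoothness has played no role. We now show that it forces every point of $\operatorname{int}K^*\times\operatorname{int}K$ to lie in the row space of some limiting Jacobian.

**Theorem 3.1** *Suppose that $X$ coincides with $K$ near the origin, and let $\Phi$ be a reformulation function for $X$ satisfying (C1). If $K$ is not symmetric, then there is a matrix $M$ such that, for*
$$F(x,w)=(Mx+w,\ w),\qquad w\in\mathbb R^n, \tag{3.6}$$
*the origin is a strongly regular solution of (1.1), but $H$ is not BD-regular there. The same holds if the components of $F_2$ in (1.2) are replaced by their absolute values, as in [21].*

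*Proof.* The sets $G_X$ and $G_K$ coincide on a closed ball $\mathcal B$ centered at the origin. By Lemma 3.1, the origin is a strongly regular solution for (3.6) whenever $M$ is $K$-regular. Assume that $H$ is BD-regular there for all such $M$. We shall prove that $K$ is symmetric.

For $\xi\in\mathbb R^{2n}$, let $\mathcal V(\xi)$ consist of the matrices $V$ such that, for every $\delta>0$, the set
$$\{\xi'\mid\|\xi'-\xi\|<\delta,\ \Phi'(\xi')\text{ exists},\ \|\Phi'(\xi')-V\|<\delta\}$$
has positive measure. By Rademacher's theorem and compactness, $\mathcal V(\xi)$ is nonempty. The map $\mathcal V$ is locally bounded and has closed graph. Continuity of $\nabla\psi$ gives
$$\nabla\psi(\xi)=V^T\Phi(\xi)\qquad\forall V\in\mathcal V(\xi). \tag{3.7}$$

Let $[A\ B]\in\mathcal V(0)$ and let $M$ be $K$-regular. The map $(x,w)\mapsto(x,Mx+w)$ is a linear isomorphism. So $[A\ B]$ is a limit of Jacobians $\Phi'(x^k,Mx^k+w^k)$, where $(x^k,w^k)\to0$ and no component of $w^k$ vanishes. For either version of $H$ it follows that
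$$\begin{pmatrix}A+BM&B\\0&J\end{pmatrix}\in\partial_BH(0)$$
for a diagonal matrix $J$ with diagonal entries $\pm1$. Hence $A+BM$ is nonsingular. In particular, every element of $\mathcal V(0)$ has rank $n$.

Fix any $(g_0,h_0)\in\operatorname{int}K^*\times\operatorname{int}K$. The linear function
$$\ell(x,y):=\langle g_0,x\rangle+\langle h_0,y\rangle$$
is positive on $G_K\setminus\{0\}$. Let $\xi^k$ minimize $\ell+k\psi$ over $\mathcal B$. Since $\ell(\xi^k)+k\psi(\xi^k)\le0$, every accumulation point of $\{\xi^k\}$ lies in $G_K$ and satisfies $\ell\le0$. Thus $\xi^k\to0$.

For large $k$ the minimizer is therefore interior to $\mathcal B$. By (3.7),
$$(g_0,h_0)=V_k^T\lambda^k,\qquad V_k\in\mathcal V(\xi^k),\quad\lambda^k:=-k\Phi(\xi^k).$$
Along a subsequence, $V_k\to V\in\mathcal V(0)$. Since $V^T$ is injective, the corresponding $\lambda^k$ are bounded. Passing to the limit shows that $(g_0,h_0)$ lies in the row space of $V$.

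Proposition 3.1 now supplies a matrix satisfying (3.4) for every choice of $(g_0,h_0)$. Given $h_1,h_2\in\operatorname{int}K$, take such matrices with $S_1h_1=g_0=S_2h_2$. Then $S_2^{-1}S_1$ is an automorphism of $K$ that maps $h_1$ to $h_2$. So $K$ is homogeneous, and it is symmetric by Lemma 2.2. □

**Corollary 3.1** *Let $X$ be an $n$-dimensional polyhedron with a vertex lying on more than $n$ facets. Then every reformulation function for $X$ satisfying (C1) violates (C2) for an affine $F$ with $m=n$.*

*Proof.* Translate the vertex to the origin, and let $K$ be the tangent cone there. By Theorem 3.1 it suffices to show that $K$ is not homogeneous.

The identity component $\Gamma$ of $\operatorname{Aut}(K)$ fixes each of the finitely many extreme rays. It is therefore diagonal in a basis chosen from these rays. If $K$ were homogeneous, $\Gamma$ would have dimension $n$ and would consist of all positive diagonal matrices. Their common eigenvectors lie on the coordinate axes, so $K$ would be generated by the basis. It would then have exactly $n$ facets. □

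## 4. The construction and its regularity analysis

In this section $X$ is a symmetric cone or a simple polyhedron. We attach to it a barrier $f$ and a number $\nu$.

*The conic case.* The properties in Theorem 1.1 are invariant under the substitutions $(x,y)\mapsto(Tx,T^{-T}y)$ with $T$ nonsingular. By [7, Chapter III], we may therefore assume that $X$ is the cone of squares of a Euclidean Jordan algebra with the trace inner product. Let $e$ be its unit, $\nu$ its rank, and $f=-\ln\det$.

*The polyhedral case.* Write $X=\{x\mid s_i(x):=a_i^Tx-b_i\ge0,\ i=1,\dots,\nu\}$, with one inequality for each facet, and let $f=-\sum_i\ln s_i$. Every nonempty face contains a vertex, so the active normals $a_i$ are linearly independent at each point of $X$.

In both cases define
$$P(\mu,z):=\mathop{\rm argmin}_{p\in\operatorname{int}X}\Big\{\tfrac12\|p-z\|^2+\mu^2f(p)\Big\}\quad(\mu\ne0),\qquad P(0,z):=\Pi_X(z).$$
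This is the usual barrier smoothing of the projection, known on the orthant as the Chen–Harker–Kanzow–Smale function. Smoothing Newton methods adjust $\mu$ according to the residual (see, e.g., [15]). We build such a relation into the function itself: $\Phi(x,y)$ is the solution $r$ of
$$r=x-P\Big(\frac{\|r\|}{\sqrt{2\nu}},\ x-y\Big). \tag{4.1}$$
For $X=\mathbb R_+$ this gives the Fischer–Burmeister function $x+y-\sqrt{x^2+y^2}$.

**Lemma 4.1** *The map $P$ is semialgebraic, strongly semismooth, and smooth where $\mu\neq0$. Moreover,*
$$\|P(\mu,z)-P(\mu',z')\|\le\|z-z'\|+\sqrt\nu\,|\mu-\mu'|. \tag{4.2}$$

*Proof.* Smoothness for $\mu\ne0$ follows from the implicit function theorem. Each $P(\mu,\cdot)$ is a proximal map, and so it is nonexpansive.

In the conic case the optimality condition is $p-\mu^2p^{-1}=z$, whence
$$P(\mu,z)=\tfrac12\Big(z+\sqrt{z^2+4\mu^2e}\Big).$$
This map is semialgebraic, and it is strongly semismooth by [19]. In a Jordan frame of $z$, each of its $\nu$ coefficients is $1$-Lipschitz in $\mu$. This gives (4.2).

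In the polyhedral case, $p=P(\mu,z)$ if and only if, for some $\lambda\in\mathbb R^\nu$,
$$p-z-\sum_i\lambda_ia_i=0,\qquad s_i(p)+\lambda_i-\sqrt{(s_i(p)-\lambda_i)^2+4\mu^2}=0\quad\forall i. \tag{4.3}$$
The last equations say that $s_i(p)\geq0$, $\lambda_i\ge0$ and $\lambda_is_i(p)=\mu^2$. So $P$ is semialgebraic.

For $\mu\ne0$, let $C$ have the rows $\mu a_i^T/s_i(p)$. Differentiation gives $(I+C^TC)\partial_\mu P=2C^T\mathbf 1$, where $\mathbf 1$ is the vector of ones. Since $\|(I+C^TC)^{-1}C^T\|\le\frac12$, we get $\|\partial_\mu P\|\le\sqrt\nu$. With $p_0=\Pi_X(z)$, we also have
$$\|p-p_0\|^2\le\langle p-z,p-p_0\rangle=\sum_i\lambda_i\big(s_i(p)-s_i(p_0)\big)\le\nu\mu^2.$$
These estimates prove (4.2).

It remains to apply Lemma 2.1 to the strongly semismooth system (4.3) at $\mu=0$. A null vector $(\delta p,\delta\lambda)$ of the $(p,\lambda)$-block of a generalized Jacobian satisfies
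$$\delta p=\sum_i\delta\lambda_ia_i,\qquad(1-\tau_i)a_i^T\delta p+(1+\tau_i)\delta\lambda_i=0.$$
Here $|\tau_i|\le1$, and $\tau_i=1$ for inactive $i$. Thus $\|\delta p\|^2=\sum_i\delta\lambda_i\,a_i^T\delta p\le0$, and $\delta\lambda_i=0$ for inactive $i$. Linear independence gives $\delta\lambda=0$, so Lemma 2.1 applies. □

For $\xi^*=(x^*,y^*)\in G_X$, let $\mathcal T(\xi^*)$ be the set of all limits of $(\xi^k-\tilde\xi^k)/t_k$, where $t_k\downarrow0$ and $\xi^k,\tilde\xi^k\to\xi^*$ in $G_X$. This is a closed cone.

The next result says that, in the limit, the smoothing creates no tangent directions other than these secant directions. In the conic case we split a scaled vector into its positive and negative parts. A similar splitting is used in [8] to derive the P-property from unique solvability.

**Proposition 4.1** *Let $\xi^*=(x^*,y^*)\in G_X$ and $z^*=x^*-y^*$. Suppose that $z^k\to z^*$, $0<\mu_k\to0$, $d^k\to d$ and*
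$$h^k:=\partial_zP(\mu_k,z^k)d^k\to h.$$
*Then $(h,h-d)\in\mathcal T(\xi^*)$.*

*Proof.* Put $p^k=P(\mu_k,z^k)$, so that $p^k\to x^*$. Write $t^\pm=\max\{\pm t,0\}$.

First, consider the polyhedral case. Let
$$\lambda_i^k=\frac{\mu_k^2}{s_i(p^k)},\qquad t_i^k=\frac{\lambda_i^k}{s_i(p^k)}\,a_i^Th^k.$$
The optimality condition and its derivative read
$$p^k-z^k=\sum_i\lambda_i^ka_i,\qquad h^k-d^k=-\sum_it_i^ka_i.$$
Let $\mathcal I$ be the active set at $x^*$. For $i\notin\mathcal I$, both $\lambda_i^k$ and $t_i^k$ tend to zero. For $i\in\mathcal I$, linear independence shows that they converge, say to $\lambda_i\ge0$ and $t_i$. With $\sigma_i=a_i^Th$, we obtain
$$t_i\sigma_i\ge0,\qquad\lambda_i\sigma_i=\lim_k s_i(p^k)t_i^k=0\qquad(i\in\mathcal I).$$
Choose $v$ with $a_i^Tv=\sigma_i^-$ for $i\in\mathcal I$, so that $a_i^T(v+h)=\sigma_i^+$. For small $\varepsilon>0$, the two points
$$\Big(x^*+\varepsilon(v+h),\ \sum_{i\in\mathcal I}(\lambda_i+\varepsilon t_i^-)a_i\Big),\qquad\Big(x^*+\varepsilon v,\ \sum_{i\in\mathcal I}(\lambda_i+\varepsilon t_i^+)a_i\Big)$$
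satisfy feasibility and complementary slackness, and so lie in $G_X$. They tend to $\xi^*$, and their difference is $\varepsilon(h,h-d)$.

Next, consider the conic case. Take spectral decompositions $z^k=\sum_i\zeta_i^kc_i^k$. After passing to a subsequence, they converge to a spectral decomposition $z^*=\sum_i\zeta_ic_i$. Let $p_i^k>0$ be the corresponding eigenvalues of $p^k$. Differentiating $p-\mu^2p^{-1}=z$ shows that $\partial_zP(\mu_k,z^k)$ multiplies the $(i,j)$ Peirce space of the frame $\{c_i^k\}$ by
$$\omega_{ij}^k=\Big(1+\frac{\mu_k^2}{p_i^kp_j^k}\Big)^{-1}=\frac{p_i^k+p_j^k}{\sqrt{(\zeta_i^k)^2+4\mu_k^2}+\sqrt{(\zeta_j^k)^2+4\mu_k^2}}\in(0,1). \tag{4.4}$$
Let $\beta=\{i\mid\zeta_i=0\}$. Unless $i,j\in\beta$, we have
$$\omega_{ij}^k\to\omega_{ij}:=\frac{\zeta_i^++\zeta_j^+}{|\zeta_i|+|\zeta_j|}.$$

From now on use the Peirce decomposition $v=\sum_{i\le j}v_{ij}$ of the limiting frame. Let $v_\beta$ be the sum of the components with $i,j\in\beta$. These vectors form a subalgebra, whose cone of squares we call $K_\beta$. Let $\Omega v$ be the sum of $\omega_{ij}v_{ij}$ over the remaining pairs. The directional derivative of the projection is [14, 19]
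$$\Pi_X'(z^*;v)=\Omega v+\Pi_{K_\beta}(v_\beta). \tag{4.5}$$
Define
$$\hat h^k:=\Omega d+\sum_{i\le j,\ i,j\in\beta}\omega_{ij}^kd_{ij}.$$
The Peirce projections depend continuously on the frame, and the coefficients (4.4) are bounded. Hence $\hat h^k\to h$. Since $\mathcal T(\xi^*)$ is closed, it suffices to show that it contains $(\hat h^k,\hat h^k-d)$ for each fixed $k$.

On the subalgebra, let $\Lambda$ be the quadratic representation of $\sum_{i\in\beta}(\mu_k/p_i^k)^{1/2}c_i$. It is a self-adjoint automorphism of $K_\beta$, and it multiplies the $(i,j)$ Peirce space by $\mu_k/(p_i^kp_j^k)^{1/2}$ [7]. By (4.4),
$$d_\beta=\hat h^k_\beta+\Lambda^2\hat h^k_\beta.$$
Write $\Lambda\hat h_\beta^k=v_+-v_-$ with $v_\pm\in K_\beta$ and $\langle v_+,v_-\rangle=0$. Put
$$d':=d-d_\beta+\Lambda^{-1}v_+-\Lambda v_-,\qquad d'':=\Lambda^{-1}v_--\Lambda v_+.$$
Then $d'-d''=d$. The vectors $\Lambda^{-1}v_\pm$ and $\Lambda v_\mp$ are orthogonal elements of $K_\beta$. So (4.5) gives
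$$\Pi_X'(z^*;d')-\Pi_X'(z^*;d'')=\Omega d+\Lambda^{-1}(v_+-v_-)=\hat h^k.$$
Every point $(\Pi_X(z),\Pi_X(z)-z)$ lies in $G_X$. Taking $z=z^*+td'$ and $z=z^*+td''$ with $t\downarrow0$ yields $(\hat h^k,\hat h^k-d)\in\mathcal T(\xi^*)$. □

**Theorem 4.1** *Let $X$ be a symmetric cone or a simple polyhedron, represented as above. Then (4.1) defines a globally Lipschitz, strongly semismooth reformulation function satisfying (C1) and (C2).*

*Proof.* By (4.2), the right side of (4.1) is a contraction in $r$ with constant $1/\sqrt2$, and it is Lipschitz in $(x,y)$. So $\Phi$ is well defined and globally Lipschitz. It vanishes exactly when $x=\Pi_X(x-y)$, that is, on $G_X$.

Move all terms of (4.1) to the left. Every generalized Jacobian of the resulting map has an $r$-block $I+W$ with $\|W\|\le1/\sqrt2$. Hence $\Phi$ is strongly semismooth by Lemmas 2.1 and 4.1, and it is smooth off $G_X$ by the implicit function theorem.

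At points of $G_X$, the Lipschitz property shows that $\psi$ is differentiable with gradient zero. Off $G_X$, we have $\|\nabla\psi\|\le\operatorname{Lip}(\Phi)\|\Phi\|$. This proves (C1).

To prove (C2), let $u^*=(x^*,w^*)$ be a strongly regular solution, with Lipschitz constant $L$. Put $M=F'(u^*)$ and $\xi^*=(x^*,F_1(u^*))$. If $(x,y)\in G_X$ is close to $\xi^*$ and $w$ is close to $w^*$, then $u=(x,w)$ solves the linearized problem with the small perturbation
$$q=(y,0)-F(u^*)-M(u-u^*).$$
Comparing two such points and taking limits, we find that
$$\|(h,b)\|\le L\|(g,0)-M(h,b)\|\qquad\forall(h,g)\in\mathcal T(\xi^*),\ b\in\mathbb R^m. \tag{4.6}$$

Suppose that $Va=0$, where $V\in\partial_BH(u^*)$ and $a=(h,b)$. There are points of differentiability $u^k=(x^k,w^k)\to u^*$ with $H'(u^k)a\to0$. The last block gives $F_2'(u^*)a=0$. Thus $Ma=(g,0)$ with $g=F_1'(u^*)a$. By (4.6), we obtain $a=0$ once we show that $(h,g)\in\mathcal T(\xi^*)$.

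Let $r(u)=\Phi(x,F_1(u))$, and put
$$\mu_k=\frac{\|r(u^k)\|}{\sqrt{2\nu}},\quad z^k=x^k-F_1(u^k),\quad d^k=h-F_1'(u^k)a,\quad\varepsilon_k=\|r'(u^k)a\|.$$
Then $\mu_k\to0$, $z^k\to x^*-F_1(u^*)$, $d^k\to h-g$ and $\varepsilon_k\to0$. Subtract (4.1) at $u^k$ from (4.1) at $u^k+ta$ and use (4.2). For each fixed $k$ this gives
$$\limsup_{t\downarrow0}\left\|\frac{P(\mu_k,z^k+td^k)-P(\mu_k,z^k)}{t}-h\right\|\le\Big(1+\frac1{\sqrt2}\Big)\varepsilon_k. \tag{4.7}$$

If $\mu_k>0$ for infinitely many $k$, then $\partial_zP(\mu_k,z^k)d^k\to h$ along these indices. Proposition 4.1 gives $(h,g)\in\mathcal T(\xi^*)$.

Otherwise $P(\mu_k,\cdot)=\Pi_X$ for all large $k$. Choose $t_k\downarrow0$ so that the norm in (4.7) at $t=t_k$ tends to zero. The points $(\Pi_X(z),\Pi_X(z)-z)$ with $z=z^k+t_kd^k$ and $z=z^k$ then show that $(h,g)\in\mathcal T(\xi^*)$.

In both cases $a=0$, so $V$ is nonsingular. □

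Theorem 3.1, Corollary 3.1 and Theorem 4.1 together prove Theorem 1.1. We add two comments.

(a) With the function (4.1), $H$ satisfies hypotheses (H1) and (H2) of [21]. It is strongly semismooth when $F'$ is locally Lipschitz, and it is BD-regular at strongly regular solutions. These are all the properties of $H$ used in the global and quadratic convergence theorems of [21].

(b) The Jordan algebraic function $x+y-\sqrt{x^2+y^2}$ could not have served in Theorem 4.1. For $2\times2$ semidefinite matrices, its Jacobian at $(t\operatorname{diag}(1,-1),0)$, $t>0$, is $[A\ I]$, where $A$ is the self-adjoint map
$$Ah=\begin{pmatrix}0&h_{12}\\h_{12}&2h_{22}\end{pmatrix}.$$
If $h$ is positive definite and $h_{12}\neq0$, then $Ah$ is indefinite. Lemma 3.2 gives a $K$-regular $M$ with $(A+M)^Th=0$, so (C2) fails for (3.6).

## 5. Conclusions

We have identified the proper cones, and the full-dimensional polyhedra with a vertex, on which a reformulation of the form (1.2) can combine a smooth merit function with BD-regularity at all strongly regular solutions. They are the symmetric cones and the simple polyhedra. On the remaining sets of these two classes, no choice of reformulation function recovers both properties used in [21].

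The obstruction concerns the hypotheses of the convergence theory, and it does not say that a particular run of an algorithm must converge slowly. It also leaves room for reformulations that depend on $F$ or couple the constrained and free blocks, and for results restricted to monotone or optimization problems.
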